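# A Ratchet Lower Bound for Risk Contraction in Federated Pseudo-Label Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated scheme COSMOS, a server and its clients take turns fitting each other's soft pseudo-labels. Rachmut et al. state that the risk then contracts by $4W/(c-1)^2$ per round if $c>2W+1$. Here $c$ is the expansion factor of the data, and $W$ bounds the density mismatch between public and private data. We determine how far this can be improved in the population limit, for unrestricted models, squared or KL loss, full-neighborhood consistency regularization, separated classes and a common support. Let $c\ge3$ and let the consistency weight be $\lambda\ge1$. For small initial error and local updates that do not erode confidence, the worst-case factor is $Wc^{-2\lambda c}$, up to a factor $(c+\ln W)^{O(\lambda)}$. With the weight used in the COSMOS analysis, the critical expansion is therefore within an additive constant of the solution of $c^{4c}=W$. Below this threshold we construct instances on which the server's step and the client's step, each iterated alone, remove all errors. Alternating them drives an arbitrarily small risk arbitrarily close to one.

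## 1 Introduction

Model-agnostic federated learning (FL) lets parties with different architectures collaborate by exchanging predictions on public data. COSMOS [1] is a recent personalized scheme of this kind. In each round, the server fits a model to the averaged pseudo-labels of a cluster of clients, and each client then fits the server's pseudo-labels. Both steps penalize disagreement between neighboring inputs.

The main theoretical claim of [1] is that this exchange contracts the risk exponentially. Two quantities set the rate. The expansion factor $c$ measures how much a small set grows when its neighbors are added. The mismatch $W=w_1w_2$ is the product of the largest density ratios between the client and public distributions, taken in the two directions. The stated factor per round is $4W/(c-1)^2$, under the requirement $c>2W+1$.

This requirement is severe: at $c=5$ it demands $W<2$. It is also unclear why $W$ should enter the rate at all. Each step denoises under its own distribution, and the distributions are comparable, so one might expect to pay for the mismatch only once.

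We show that the mismatch must be paid in every round, but that expansion compensates for it far more strongly than the stated rate suggests. All results concern the population limit, with squared or KL loss, unrestricted models, full neighborhoods, separated classes and a common support. Our contributions are as follows.

1. **Lower Bound.** For $c\ge3$ and $\lambda\ge1$, no contraction factor better than $Wc^{-2\lambda c}/(c+\ln W)^{O(\lambda)}$ is possible. When this bound exceeds one, the risk can rise from $\delta$ to $1-\delta$ in $O(\log(1/\delta))$ rounds (Theorem 2).

2. **Nearly Matching Guarantee.** Every factor above $Wc^{-2\lambda(c-1)}$ is achieved if the initial error is small and local updates do not erode confidence (Theorem 1). At $c=5$, with the weight of [1], this tolerates $W=2\cdot10^9$.

3. **Critical Expansion.** With that weight, the two bounds locate the critical $c\sim\ln W/(4\ln\ln W)$ in a window of length 17 (Corollary 1). For two classes, the order $\log W/\log\log W$ is also correct under the assumptions that [1] makes on local updates (Theorem 3).

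## 2 Related Work

**Self-Training under Expansion.** Wei et al. [2, Theorem 4.3] show that, for separated classes, minimizing a regularized 0–1 objective reduces the teacher's error by a factor $2/(c-1)$. Cai et al. [3] and Lang et al. [4] develop related bounds for subpopulation shift and weak supervision. These results treat one step with hard labels. The analysis in [1] applies the theorem of [2] twice per round, to minimizers of smooth objectives. We analyze the smooth objectives directly and use neither result.

**Repeated Distillation.** Afonin and Karimireddy [5] show that alternating distillation between kernel ridge regressors shrinks the predictor to zero, building on Mobahi et al. [6]. Jeong and Chung [7] interpret repeated self-distillation as label averaging, and Wu et al. [8] study its trade-off between denoising and forgetting. In [5, 6, 8], a single learner can already lose signal. In our example neither learner does, and the failure comes from alternation alone.

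**Graph Smoothing.** With squared loss, a distillation step is a form of label propagation [9]. Our one-step estimate is an $L^p$ relative of the Cheeger inequality for vertex expansion of Bobkov, Houdré and Tetali [10]. We iterate it using De Giorgi's device of rising truncation levels [11].

**Ratchets and Changing Environments.** Alternating two dynamics can reverse a drift that they share. This is the principle of flashing ratchets and Parrondo's games [12], and it inspired our construction. Amir et al. [13, Example 3.6] reverse the drift of a biased walk by bounded periodic changes of its conductances. Our setting imposes further constraints: there are only two phases, both expand, and the dynamics are fixed by the training objective. The new point is to obtain the reversal with nearly the smallest possible density ratio, including for the nonlinear KL dynamics.

## 3 Model

The input space $\mathcal X$ is finite, and no bound depends on its size. The true label is $y:\mathcal X\to[M]$. Each input has a neighborhood $\mathcal N(x)\ni x$, and the neighbor relation is symmetric. We write $x'\sim x$ for $x'\in\mathcal N(x)\setminus\{x\}$, and $\mathcal N(V)=\bigcup_{x\in V}\mathcal N(x)$. Any finite graph arises from augmentations in the sense of [1, 2]: give the two endpoints of each edge a common augmentation of probability zero.

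The public distribution $\mathcal Q$ and the client distributions $\mathcal D_1,\dots,\mathcal D_N$ are positive on $\mathcal X$. A *model* $g$ assigns to each input a probability vector with positive entries. Its *confidence* is $q_g(x)=g(x)_{y(x)}$, and its *soft error* is $e_g=1-q_g$.

The risk $R_P(g)$ is the probability under $P$ that the most likely class is wrong. For a margin $\gamma\in(0,1/2]$, put
$$R^\gamma_P(g)=P\big(e_g>(1-\gamma)/2\big).$$
When $M=2$, we say that $g$ has margin $\gamma$ if $|1-2e_g|\ge\gamma$ everywhere. In that case $R_P^\gamma(g)=R_P(g)$.

**Learning Objective:** We seek the smallest $\kappa$ such that a small initial error $\epsilon$ guarantees risk at most $C\kappa^T\epsilon$ after $T$ rounds, with $C$ independent of $T$ and of the instance.

## 4 Algorithmic Approach

Let $\ell(u,u')$ be either $\frac12\|u-u'\|_2^2$ or $\mathrm{KL}(u'\|u)$. The experiments of [1] use the KL loss. For $\lambda>0$, distilling a teacher $f$ under a distribution $P$ gives
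$$\mathsf T_Pf=\arg\min_g\sum_xP(x)\Big[\ell(g(x),f(x))+\lambda\sum_{x'\sim x}\ell(g(x'),g(x))\Big].\tag{1}$$
This is the population objective of [1], with the full neighborhood in the regularizer and the minimum taken over all models.

Clusters evolve independently, so we fix one cluster $\mathcal G$, however it was chosen. Its clients start from pre-trained models $f_i^{(1,1)}$. Round $t$ has three steps.

**Step 1: Local Fine-Tuning.** If $t\ge2$, client $i$ uses its labeled data to update $f_i^{(t-1,2)}$ to $f_i^{(t,1)}$.

**Step 2: Server-Side Distillation.** The server computes $h^{(t)}=\mathsf T_{\mathcal Q}\big(|\mathcal G|^{-1}\sum_{i\in\mathcal G}f_i^{(t,1)}\big)$.

**Step 3: Client-Side Distillation.** Client $i$ computes $f_i^{(t,2)}=\mathsf T_{\mathcal D_i}h^{(t)}$.

Step 3 is the importance-weighted step analyzed in [1]. The experiments there use unit weights, which replaces $\mathsf T_{\mathcal D_i}$ by $\mathsf T_{\mathcal Q}$. We treat that variant in Corollary 2.

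## 5 Personalization Guarantees and Their Limits

**Notation:** Let $\epsilon$ be the average of $R^\gamma_{\mathcal D_i}(f_i^{(1,1)})$ over $i\in\mathcal G$. Define
$$\kappa_+=\frac{W}{c^{2\lambda(c-1)}},\qquad \kappa_-=\frac{W}{(c+1)^{2\lambda(c+6)+10}\,\big[8(c+7)(c+1+\ln W)\big]^6}.$$
For $c\ge3$ and $\lambda\ge1$, we have $\kappa_+/\kappa_-\le(c+\ln W)^{O(\lambda)}$. Unless a loss is specified, statements hold for both losses. Proofs are in Appendix B.

### 5.1 Data and Update Conditions

**Condition 1 (Coverage).** The ratios $w_1=\max_{i,x}\mathcal D_i(x)/\mathcal Q(x)$ and $w_2=\max_{i,x}\mathcal Q(x)/\mathcal D_i(x)$ satisfy $w_1w_2\le W$.

**Condition 2 (Separation and expansion).** Neighbors have the same true label. For some $b>0$ and $c>1$, each $P\in\{\mathcal Q,\mathcal D_1,\dots,\mathcal D_N\}$ satisfies $P(\mathcal N(V))\ge cP(V)$ whenever $P(V)\le b$.

Class-conditional $(\bar b,c)$-expansion [2] with $c\bar b\le1$ implies this inequality, with $b$ equal to $\bar b$ times the smallest class probability.

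**Condition 3 (Bounded overconfidence).** For some $\eta\in(0,1/4]$, every $f_i^{(t,1)}$ has soft error at most $1-\eta$ everywhere.

**Condition 4 (Safe local updates).** One of the following holds for all clients and rounds.

- **(a)** *Confidence-safe:* Step 1 does not increase $\mathcal D_i(e>s)$ for any level $s$, where $e$ is the client's soft error.
- **(b)** *Classification-safe with margin:* $M=2$, Step 1 does not increase $R_{\mathcal D_i}$, and every $f_i^{(t,1)}$ has margin $\gamma$.

Version (b) is the two-class population form of the assumptions on local updates in [1].

### 5.2 Risk Contraction

We track high moments of the soft error above a threshold. For $p\ge2+1/\eta$, let
$$\psi_p=c\big(1-c^{-1/p}\big)\big(1-c^{-(p-1-1/\eta)/p}\big),\qquad A_p=(1+\lambda\psi_p)^p.$$

**Lemma 1.** *Let $P$ satisfy Condition 2, let $e_f\le1-\eta$, and let $g=\mathsf T_Pf$. If $\theta\ge\eta$ and $\mathbb E_P(e_f-\theta)_+^p\le X$, then*
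$$\mathbb E_P(e_g-\theta')_+^p\le X/A_p,\qquad\text{where }\theta'=\theta+(X/b)^{1/p}.$$

The two changes of distribution in a round cost a factor $W$, whatever the value of $p$. The gain $A_p$, however, tends to $c^{\lambda(c-1)}$ as $p\to\infty$.

**Theorem 1.** *Assume Conditions 1–3 and 4(a). For every $\kappa>\kappa_+$ there is a constant $C=C(\kappa,b,c,W,\lambda,\gamma,\eta)$ such that, if $\epsilon\le1/C$, then for all $T\ge1$ and $i\in\mathcal G$,*
$$\max\big\{R_{\mathcal D_i}(h^{(T)}),\,R_{\mathcal D_i}(f_i^{(T,2)})\big\}\le C\kappa^T\epsilon.$$

If every cluster meets the hypothesis, averaging over clients bounds the personalization risk of [1]. Only the initial models are assumed to be accurate, whereas [1] assumes accurate pseudo-labelers in every round.

### 5.3 Limits of Contraction

Call an instance *admissible* if it has one client with distribution $\mathcal D$ and two equally likely classes, satisfies Conditions 1 and 2 with $b=1/(4c)$, and has initial confidences in $\{1/4,3/4\}$. For such an instance, $\epsilon$ is the initial risk.

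**Theorem 2.** *Let $c\ge3$, $\lambda\ge1$ and $W\ge1$. There is a constant $C=C(c,\lambda,W)$ such that the following hold for all $m\ge0$ and $\delta\in(0,1)$. In both parts, Step 1 may alter the predictions arbitrarily at up to $m$ inputs per round, and leaves the others unchanged.*

*(i) For every $T\ge1$ there is an admissible instance with $\epsilon>0$ on which*
$$\min\big\{R_{\mathcal D}(h^{(T)}),\,R_{\mathcal D}(f^{(T,2)})\big\}\ge\kappa_-^T\,\epsilon/C,$$
*although all models in the first $T$ rounds have risk at most $\delta$ under both $\mathcal Q$ and $\mathcal D$.*

*(ii) If $\kappa_->1$, there are an admissible instance with $\epsilon\le\delta$ and a round $T\le C\ln(2/\delta)$ at which both of these risks are at least $1-\delta$.*

Raising the confidence at $m$ labeled examples is confidence-safe. Hence, for $b\le1/(4c)$, Theorem 1 fails for every $\kappa<\kappa_-$.

**Corollary 1 (Critical Expansion).** *Let $\lambda=2c/(c+1)$ as in [1], and let $c_0\ge1$ solve $c_0^{4c_0}=W$. If $c\ge c_0+2$, then Theorem 1 holds with some $\kappa<1$. If $3\le c\le c_0-15$, then Theorem 2(ii) applies.*

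One might hope that restoring a large margin in every round prevents the collapse. The *rounding update* does this: it puts probability $3/4$ on the true class at up to $m$ labeled inputs, and on the predicted class elsewhere. It satisfies Condition 4(b) for every $\gamma\le1/2$.

**Theorem 3.** *Let $\lambda\ge1$.*

*(i) Assume Conditions 1–3 and 4(b), with $c\ge64/(\gamma\eta)$ and $\kappa:=Wc^{-\gamma\lambda c/8}\le1$. There is $\epsilon_0=\epsilon_0(b,c,W,\lambda,\gamma)>0$ such that, if $\epsilon\le\epsilon_0$, then for all $T\ge1$ and $i\in\mathcal G$,*
$$R_{\mathcal D_i}(f_i^{(T,2)})\le\kappa^T\epsilon,\qquad R_{\mathcal D_i}(h^{(T)})\le W\kappa^{T-1}\epsilon.$$

*(ii) If $c\ge3$ and $W\ge c^{100\lambda c}$, then both parts of Theorem 2 hold for the rounding update, with $\kappa_-$ replaced by $c$.*

Thus, for fixed $\lambda,\gamma,\eta$, the critical expansion again has order $\log W/\log\log W$. Dropping the importance weights, on the other hand, removes the threshold.

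**Corollary 2 (Unit Weights).** *Assume Conditions 1–3. Suppose that Step 3 uses $\mathsf T_{\mathcal Q}$ and that Step 1 never increases the soft error at any input. Then the conclusion of Theorem 1 holds for every $\kappa>c^{-2\lambda(c-1)}$.*

In particular, take the instance of Theorem 2(ii) with $m=0$ and $\delta$ small. Iterating $\mathsf T_{\mathcal Q}$ alone drives the risk to zero. By Theorem 1 with $W=1$, so does iterating $\mathsf T_{\mathcal D}$ alone. Alternating them raises the risk to at least $1-\delta$.

## 6 The Ratchet

**Setup:** Let $c\ge3$, $\lambda\ge1$ and $a=c+1$. Fix integers $L\ge J\ge3$ and $S\ge1$, and a real number $r\ge a^2$. Put $\omega=r^3a^J$.

A *gadget* has two paths, called *rails*, each with vertices at levels $0,\dots,L$. From every rail vertex $x_0$ at a level $j\ge J$, a *gate* leads to the vertex $x_3$ at level $j-J$ of the other rail. The gate is a path $x_0x_1x_2x_3$ with two new vertices.

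Under $\mathcal Q$, the first rail is *heavy* and the second is *light*. Under $\mathcal D$, the roles are exchanged. A gate is *open* if it starts on the light rail, and *closed* otherwise. For $P\in\{\mathcal Q,\mathcal D\}$, the table gives the weight of each vertex and a *height* $\xi_P$ used in the analysis.

| Vertex | Weight under $P$ | Height $\xi_P$ |
|---|---|---|
| Heavy rail, level $j$ | $\omega a^j$ | $j$ |
| Light rail, level $j$ | $a^j$ | $j-J+3$ |
| $x_1$ of an open gate from level $j$ | $ra^j$ | $j-J+2$ |
| $x_2$ of an open gate from level $j$ | $r^2a^j$ | $j-J+1$ |
| $x_1$ of a closed gate from level $j$ | $a^{j-J}/r^2$ | $j$ |
| $x_2$ of a closed gate from level $j$ | $a^{j-J}/r$ | $j-2J+4$ |

Each class consists of $S$ copies of the gadget. Within a class, the $S$ copies of each rail's top vertex form a clique. Normalizing the weights defines $\mathcal Q$ and $\mathcal D$. We write $V_H=\{\xi_{\mathcal D}\le H\}$, and note that $V_L=\mathcal X$ and $|\xi_{\mathcal Q}-\xi_{\mathcal D}|\le J$.

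For small $W$ we use a *one-rail variant*. It keeps only a heavy rail and sets $\mathcal Q=\mathcal D$ and $J=3$.

**Lemma 2.** *Both variants satisfy Condition 2 with $b=1/(4c)$. The two-rail instance has $w_1w_2=\omega^2$. The mass $\mathcal D(V_H)$ does not depend on $S$, and for $0\le H\le L$,*
$$\tfrac12a^{H-1-L}\le\mathcal D(V_H)\le8a^{H+2J-L}.$$

**Mechanism:** Informally, distillation makes each vertex copy its much heavier neighbors. Suppose that the errors occupy the low levels. Along the heavy rail, one step corrects about $\lambda c$ levels. Meanwhile the open gates copy the heavy rail onto the light rail, shifted *up* by $J$ levels. The closed gates transmit almost nothing, because both of their interior vertices are very light. Then the rails exchange roles.

The errors therefore climb about $J-\lambda c$ levels per step, and each level multiplies their mass by $a$. The next lemma makes this precise. Put $\Lambda=\lambda(c+6)\ge9$, and suppose that
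$$0<\beta\le\frac1{4\Lambda},\qquad r\ge\frac{2(c+7)(e^{2\beta J}-1)}{\beta}.\tag{2}$$
Define the speed $v=J-3-\Lambda(1+\beta\Lambda)$.

**Lemma 3.** *Assume (2). Let $P$ be one of $\mathcal Q,\mathcal D$, and let $P'$ be the other. Suppose that $q_f\in[1/4,3/4]$ and $q_f\le z+e^{\beta(\xi_{P'}-H)}$ everywhere, for some reals $z$ and $H$. Then $g=\mathsf T_Pf$ satisfies $q_g\in[1/4,3/4]$ and*
$$q_g\le z+e^{\beta(J-H)}+e^{\beta(\xi_P-H-v)}.$$

**Relation to the Conditions of [1]:** These instances have no clustering error, no off-support data and no robustness loss, and their objectives are strongly convex. Under the rounding update, the client has margin $1/2$ in every round. In part (i) of Theorem 2 and its analogue in Theorem 3, all pseudo-labelers remain accurate during the rounds considered.

**Restricted Model Classes:** An upper bound needs some richness assumption on the models. Take the one-rail variant with squared loss, and let $\epsilon=\mathcal D(V_0)$. Allow only soft errors $\tau u$ with $\tau\in[0,1]$, where $u=\frac14+\frac12\mathbf 1_{V_0}$. This class contains the ground truth.

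For a teacher with parameter $\tau_0$, the objective (1) equals $(\tau-\tau_0)^2\,\mathbb Eu^2+\lambda\tau^2(a+1)\epsilon/4$. Since $\mathbb Eu^2\ge1/16$, a step divides $\tau$ by at most $1+4\lambda(a+1)\epsilon$. Starting from $\tau=1$ and skipping Step 1, the risk stays equal to $\epsilon$ for $\Omega(1/(\lambda c\epsilon))$ rounds as $L\to\infty$. So for this loss no factor below one, including that of [1], holds uniformly over model classes.

## 7 Conclusion

For population distillation with unrestricted models under Conditions 1–3 and 4(a), we determined the worst-case contraction factor from small initial error up to $(c+\ln W)^{O(\lambda)}$. In this setting the linear dependence on $W$ in [1] is correct up to logarithms, while the dependence on $c$ improves from quadratic to superexponential.

The collapse requires very large density ratios, and Theorem 1 shows that this is unavoidable. Our constants are large, and the required initial error can be very small. Sharp rates for finite public samples, sampled neighborhoods and classes that are not separated are beyond the scope of this paper.

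## Appendix A: Notation Table

| Notation | Description |
|---|---|
| $q_g,\ e_g$ | Confidence in the true class, soft error |
| $\mathsf T_P,\ \lambda$ | Distillation under $P$, consistency weight |
| $b,\ c,\ W$ | Expansion scale, expansion factor, mismatch bound |
| $\gamma,\ \eta,\ \epsilon$ | Margin, lower bound on confidence, initial error |
| $a,\ r,\ \omega$ | Weight ratios along rails, along gates and between rails |
| $J,\ L,\ S$ | Drop of a gate, top level, number of copies |
| $\xi_P,\ V_H$ | Height, set of inputs with $\xi_{\mathcal D}\le H$ |
| $\beta,\ v$ | Steepness and speed of the error front |

## Appendix B: Omitted Proofs

### B.1 The Optimality Condition

Set $\sigma\equiv1$ for the squared loss. For the KL loss, set $\sigma(s,s)=1$ and
$$\sigma(s,s')=s(1-s)\,\frac{\operatorname{logit}s'-\operatorname{logit}s}{s'-s}.$$
In both cases $\sigma>0$, $\sigma(1-s,1-s')=\sigma(s,s')$, and $\sigma(s,s')(s'-s)$ increases with $s'$.

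For KL, the mean value theorem gives $\sigma(s,s')=s(1-s)/(\zeta(1-\zeta))$ for some $\zeta$ between $s$ and $s'$. The function $\ln(s(1-s))$ is $(1/\eta)$-Lipschitz on $[\eta,1-\eta]$. Hence, for both losses,
$$|\ln\sigma(s,s')|\le|s-s'|/\eta\ \text{ on }[\eta,1-\eta]^2,\qquad\sigma\le2\ \text{ on }[1/4,3/4]^2.\tag{3}$$

**Lemma 4.** *The minimizer $g=\mathsf T_Pf$ exists and is unique. If neighbors have the same label, then for every $x$,*
$$e_g(x)-e_f(x)\le\lambda\sum_{x'\sim x}\Big[\sigma(e_g(x),e_g(x'))+\frac{P(x')}{P(x)}\Big]\big(e_g(x')-e_g(x)\big),\tag{4}$$
*and $\max e_g\le\max e_f$. If $M=2$, then (4) is an equality, it also holds with $q$ in place of $e$, and $\max q_g\le\max q_f$.*

*Proof.* Both objectives are strictly convex. For the squared loss, the unconstrained minimizer solves
$$g(x)-f(x)=\lambda\sum_{x'\sim x}\big(1+P(x')/P(x)\big)\big(g(x')-g(x)\big).$$
By the maximum principle, its coordinates are positive and sum to one. The coordinate of the true class gives (4) with equality.

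For KL, the first term of (1) diverges at the boundary of the simplex, so the minimizer is interior. Fix $x$, and write $q=q_g(x)$ and $q'=q_g(x')$. The derivative with respect to $g(x)$ in the direction $\mathbf 1_{y(x)}-g(x)$ vanishes:
$$0=P(x)\Big(1-\frac{q_f(x)}q\Big)+\lambda\sum_{x'\sim x}\Big[P(x)\Big(\ln\frac q{q'}-\mathrm{KL}(g(x)\|g(x'))\Big)+P(x')\Big(1-\frac{q'}q\Big)\Big].$$
Merging the wrong classes cannot increase KL. Therefore
$$\ln(q/q')-\mathrm{KL}(g(x)\|g(x'))\le(1-q)(\operatorname{logit}q-\operatorname{logit}q'),$$
with equality if $M=2$. Substituting this and multiplying by $q/P(x)$ gives (4).

The version for $q$ follows from the symmetry of $\sigma$. The bounds on the maxima follow by evaluating at a maximizer. ∎

### B.2 Proof of Lemma 1

Fix any $\theta\ge\eta$, and put $u=(e_g-\theta)_+$ and $u_0=(e_f-\theta)_+$. Norms are in $L^p(P)$. We show that
$$\|u\|\le\|u_0\|,\qquad\text{and}\qquad(1+\lambda\psi_p)\|u\|\le\|u_0\|\ \text{ if }P(u>0)\le b.\tag{5}$$
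We may assume $u\not\equiv0$. Then $\theta+u$ takes values in $[\eta,1-\eta]$, by Lemma 4.

*An energy inequality.* At a point with $u(x)>0$, the left side of (4) is at least $u(x)-u_0(x)$. The right side can only increase when each $e_g(x')$ is replaced by $\theta+u(x')$. Multiply the resulting inequality by $P(x)u(x)^{p-1}$ and sum over $x$. Exchange $x$ and $x'$ in the terms that carry $P(x')$. Hölder's inequality then gives
$$\|u\|^p+\lambda\sum_xP(x)\sum_{x'\sim x}E\big(u(x),u(x')\big)\le\|u_0\|\,\|u\|^{p-1},\tag{6}$$
where
$$E(s,z)=(z-s)\big(z^{p-1}-\sigma(\theta+s,\theta+z)\,s^{p-1}\big).$$

*The terms are nonnegative.* Put $\nu=1/\eta$ and
$$\varphi(\tau)=(1-\tau^{1/p})(1-\tau^{(p-1-\nu)/p}),\qquad\tau\in[0,1].$$
Both factors are nonnegative, convex and decreasing, so the same holds for $\varphi$.

For $s,z\in(0,1]$ we have $|z-s|\le|\ln(z/s)|$. If $z\le s$, then (3) gives $\sigma\ge(z/s)^\nu\ge(z/s)^{p-1}$, so $E(s,z)\ge0$. If $z>s$, then (3) gives $\sigma\le(z/s)^\nu$, so
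$$E(s,z)\ge z^p\varphi(s^p/z^p)\ge0.$$
These conclusions are immediate when $s$ or $z$ is zero. The first claim of (5) now follows from (6).

*Using expansion.* Suppose $P(u>0)\le b$, and let $u^*(x)=\max_{x'\in\mathcal N(x)}u(x')$. For every $s\ge0$ we have $\{u^*>s\}=\mathcal N(\{u>s\})$. Integrating Condition 2 over the levels gives $\|u^*\|^p\ge c\|u\|^p$.

For each $x$ with $u^*(x)>u(x)$, keep only a neighbor attaining $u^*(x)$. Since $\varphi(1)=0$, the double sum in (6) is at least
$$\sum_{x:\,u^*(x)>0}P(x)u^*(x)^p\,\varphi\Big(\frac{u(x)^p}{u^*(x)^p}\Big)\ge\|u^*\|^p\varphi\Big(\frac{\|u\|^p}{\|u^*\|^p}\Big)\ge c\,\varphi(1/c)\|u\|^p.$$
The first inequality is Jensen's. Since $c\,\varphi(1/c)=\psi_p$, this proves (5).

Finally, the first claim of (5) and Markov's inequality give $P(e_g>\theta')\le b$. Apply the second claim at the level $\theta'$, and use $(e_f-\theta')_+\le(e_f-\theta)_+$. ∎

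### B.3 Proofs of Upper Bounds

Put $\kappa_p=W/A_p^2$ and $X_t=\kappa_p^{t-1}\epsilon$. Assume Conditions 1–3, and assume Condition 4(a) if $T>1$. We claim that if
$$2\sum_{t=1}^T(WX_t/b)^{1/p}\le\gamma/4,\tag{7}$$
then every $i\in\mathcal G$ satisfies
$$R_{\mathcal D_i}(f_i^{(T,2)})\le(4/\gamma)^p\kappa_p^T\epsilon,\qquad R_{\mathcal D_i}(h^{(T)})\le(4/\gamma)^pA_p\kappa_p^T\epsilon.\tag{8}$$

Call $\mathbb E_P(e_g-\theta)_+^p$ the *$P$-moment* of $g$ at level $\theta$. Suppose that the $\mathcal D_i$-moments of the models $f_i^{(t,1)}$ average to at most $X_t$ at the current level. This holds for $t=1$ at the level $(1-\gamma)/2\ge\eta$.

By convexity, the averaged teacher has $\mathcal Q$-moment at most $w_2X_t$. By Lemma 1, after the level is raised, $h^{(t)}$ has $\mathcal Q$-moment at most $w_2X_t/A_p$. Its $\mathcal D_i$-moment is then at most $WX_t/A_p$. Its soft error is at most $1-\eta$ by Lemma 4, so Lemma 1 applies again. After a second raise, each $f_i^{(t,2)}$ has $\mathcal D_i$-moment at most $X_{t+1}$. Condition 4(a) preserves this bound through the next local update.

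The two raises total at most $2(WX_t/b)^{1/p}$. By (7), the level never exceeds $1/2-\gamma/4$. A mistake requires soft error at least $1/2$, so Markov's inequality gives (8).

*Proof of Theorem 1.* Decreasing $\kappa$ slightly if necessary, assume $\kappa\ne1$. As $p\to\infty$, we have $p\psi_p\to(c-1)\ln c$, so $\kappa_p\to\kappa_+$. Fix $p$ with $\kappa_p\le\kappa$.

Summing a geometric series bounds the left side of (7) by $C_1(\epsilon\max\{1,\kappa^T\})^{1/p}$, with $C_1$ independent of $T$ and $\epsilon$. Take
$$C=\max\{(4C_1/\gamma)^p,\ (4/\gamma)^pA_p\}.$$
If $C\kappa^T\epsilon>1$, there is nothing to prove. Otherwise, since also $C\epsilon\le1$, inequality (7) holds, and (8) gives the claim. ∎

*Proof of Theorem 3(i).* Take $p=\gamma\lambda c\ln c/16$. The assumption on $c$ gives $p\ge\max\{2+2/\eta,\ln c\}$. Hence
$$\psi_p\ge c\cdot\frac{\ln c}{2p}\cdot\frac12=\frac4{\gamma\lambda},\qquad\text{so}\qquad A_p\ge(4/\gamma)^p.$$
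It follows that $(4/\gamma)^p\kappa_p\le W(\gamma/4)^p\le We^{-2p}=\kappa$ and $(4/\gamma)^pA_p\kappa_p\le W$.

Let $\epsilon_0=b(\gamma/8)^p/W$, so that (7) holds for $T=1$. Then (8) proves the claim for one round. By Condition 4(b), the next round starts with average $R^\gamma$ at most $\kappa\epsilon\le\epsilon_0$. Induction completes the proof. ∎

*Proof of Corollary 2.* Apply Theorem 1 with every $\mathcal D_i$ replaced by $\mathcal Q$, and thus with $W=1$. Converting the initial error and the final risk between the distributions multiplies $C$ by at most $w_1w_2$. ∎

### B.4 Proof of Lemma 2

By symmetry, $\mathcal Q$ and $\mathcal D$ have the same normalizing constant. Each weight changes by a factor $\omega^{\pm1}$ between them, so $w_1=w_2=\omega$.

For expansion, condition $P$ on one class, and let $Z$ be the set of its heavy top vertices. Map every other vertex to a neighbor as follows:

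- a rail vertex below the top goes one level up;
- a light top vertex goes to the vertex $x_1$ of its gate;
- $x_1$ goes to $x_2$, and $x_2$ goes to $x_3$.

The preimage of any vertex has at most $1/a+1/r\le1/c$ times its weight. Hence $P(\mathcal N(V))\ge cP(V)$ for every $V$ disjoint from $Z$. Taking the complement of $Z$ shows that $P(Z)\ge1-1/c\ge1/2$.

If $V$ meets $Z$, then $\mathcal N(V)\supseteq Z$, so the expansion inequality holds when $P(V)\le1/(2c)$. Both classes have probability $1/2$, so splitting a set by class gives Condition 2 with $b=1/(4c)$.

All copies are identical, so $\mathcal D(V_H)$ does not depend on $S$. The heavy vertices at level $\lfloor H\rfloor$ give its lower bound. For the upper bound, assign each gate to the level where it starts. A gadget then has at most six vertices at level $j$, each of weight at most $\omega a^j$ and height at least $j-2J$. Its total weight is at least $\omega a^L$. Summing over $j\le H+2J$ and using $a\ge4$ gives the bound. ∎

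### B.5 Proof of Lemma 3

Lemma 4 gives $q_g\in[1/4,3/4]$. Put $\Psi=e^{\beta(\xi_P-H-v)}$ and $\Psi'=e^{\beta(\xi_{P'}-H)}$, and define
$$\mathcal L\Psi(x)=\sum_{x'\sim x}\Big[2\big(\Psi(x')-\Psi(x)\big)_++\frac{P(x')}{P(x)}\big(\Psi(x')-\Psi(x)\big)\Big].$$
Let $x$ maximize $q_g-\Psi$. Then $q_g(x')-q_g(x)\le\Psi(x')-\Psi(x)$ for all $x'$. By Lemma 4 and (3),
$$q_g(x)-\Psi(x)\le z+F(x),\qquad\text{where }F=\Psi'-\Psi+\lambda\mathcal L\Psi.$$
It suffices to show that $F\le e^{\beta(J-H)}$ everywhere.

Only neighbors of greater height contribute positively to $\mathcal L\Psi$. A rail vertex has at most two of these: the next rail vertex, with weight ratio $a$, and the vertex $x_2$ of an incoming gate, with weight ratio $1/r$. Both are higher by exactly one. Put $s=\beta\Lambda\le1/4$. Since $\lambda(a+5)=\Lambda\ge9$, every rail vertex satisfies
$$\lambda\mathcal L\Psi\le\Lambda(e^\beta-1)\Psi\le(s+s^2/9)\Psi.\tag{9}$$

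*Case 1: a heavy rail vertex.* This case covers the whole one-rail variant. Here
$$\Psi'/\Psi=e^{\beta(v-J+3)}=e^{-s-s^2}\le1-s-s^2+\tfrac12(s+s^2)^2\le1-s-s^2/9.$$
By (9), $F\le0$.

*Case 2: a light rail vertex at a level $j<J$.* By (9), $\lambda\mathcal L\Psi\le\Psi$. Hence $F\le\Psi'=e^{\beta(j-H)}\le e^{\beta(J-H)}$.

*Case 3: any other vertex.* The vertex is the start of an open gate or an interior vertex of a gate. By the table, the next vertex along that gate is $r$ times heavier and lower by at least one. It contributes at most $-r(1-e^{-\beta})\Psi\le-r\beta\Psi/2$ to $\mathcal L\Psi$.

An interior gate vertex has at most one higher neighbor. That neighbor has weight ratio $1/r$ and is higher by at most $2J$. (In a closed gate, $x_0$ and $x_1$ have the same height, so their large weight ratio contributes nothing.) Thus, for every vertex in this case, the positive contributions total at most $(c+6)(e^{2\beta J}-1)\Psi$.

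Finally, $v\le J$ and $|\xi_P-\xi_{P'}|\le J$ give $\Psi'\le e^{2\beta J}\Psi$. Using $\lambda\ge1$ and (2),
$$F\le\lambda\big[(c+7)(e^{2\beta J}-1)-r\beta/2\big]\Psi\le0.\qquad∎$$

### B.6 Proofs of Lower Bounds

An *ideal run* is a run in which Step 1 is skipped. Suppose that its initial model has $q\in[1/4,3/4]$ everywhere and $q=1/4$ on $V_H$. Then $q\le1/4+e^{\beta(\xi_{\mathcal D}-H)}$. Suppose also that
$$\sum_{j=0}^{2T-1}e^{\beta(J-H-jv)}\le1/16.\tag{10}$$
Apply Lemma 3 to each of the $2T$ steps. Since $e^{-3}<1/16$, $v\le J$ and $\xi_{\mathcal Q}\le\xi_{\mathcal D}+J$, we obtain
$$q_{f^{(T,2)}}\le\tfrac38\ \text{ on }V_{H+2Tv-3/\beta},\qquad q_{h^{(T)}}\le\tfrac38\ \text{ on }V_{H+2Tv-3/\beta-2J}.\tag{11}$$

The next lemma lets us restore the local updates.

**Lemma 5.** *Let $M=2$, and let neighbors have the same label. If $q_{f'}\in[1/4,3/4]$, then every model $f$ satisfies*
$$\|q_{\mathsf T_Pf}-q_{\mathsf T_Pf'}\|_{L^2(P)}\le6\,\|q_f-q_{f'}\|_{L^2(P)}.$$

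*Proof.* As a function of $q_g$, the objective (1) is 1-strongly convex in $L^2(P)$. Indeed, the regularizer is convex. The first term has second derivative $2$ for the squared loss, and $q_f/q_g^2+(1-q_f)/(1-q_g)^2\ge1$ for KL.

At $g'=\mathsf T_Pf'$, the $L^2(P)$-gradient for the teacher $f'$ vanishes. The gradient for the teacher $f$ therefore has pointwise magnitude $2|q_f-q_{f'}|$ or $|q_f-q_{f'}|/(q_{g'}(1-q_{g'}))$, respectively. Both are at most $6|q_f-q_{f'}|$, because $q_{g'}\in[1/4,3/4]$. Strong convexity gives the claim. ∎

The norms of $L^2(\mathcal Q)$ and $L^2(\mathcal D)$ differ by a factor of at most $\sqrt\omega$. Over $T$ rounds, deviations from an ideal run therefore grow by at most a factor depending only on $T$ and $\omega$.

*Proof of Theorem 2.* Let
$$r=8(c+7)(a+\ln W),\qquad J_0=\big\lfloor\log_a(\sqrt W/r^3)\big\rfloor.$$
If $J_0\ge3$, use two rails with $J=J_0$. Otherwise use the one-rail variant, with $J=3$. In both cases $w_1w_2\le W$, $a^J\ge\sqrt W/(ar^3)$ and $J\le a+\ln W$.

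Take $\beta=\min\{1/(2J),1/\Lambda^2\}$. Then $e^{2\beta J}-1\le4\beta J$, so (2) holds. Moreover $v\ge J-4-\Lambda$, which gives
$$a^{2v}\ge Wr^{-6}a^{-10-2\Lambda}=\kappa_-.$$

Let the initial confidence be $1/4$ on $V_H$ and $3/4$ elsewhere. By Lemma 2 the instance is admissible, and $\epsilon=\mathcal D(V_H)$. Put $H'=H+2Tv-3/\beta-2J$.

Every input has mass at most $1/S$, so a local update changes the confidence by at most $\sqrt{m/S}$ in $L^2$. By Lemma 5, for fixed $T$, the distance between the actual and ideal runs tends to zero as $S\to\infty$, uniformly over the local updates. If (10) holds, then (11) and Chebyshev's inequality give
$$\min\{R_{\mathcal D}(h^{(T)}),R_{\mathcal D}(f^{(T,2)})\}\ge\mathcal D(V_{H'})-o(1)\qquad(S\to\infty).\tag{12}$$

(i) Given $T$, choose $H\ge0$ so large that (10) holds and $H'\ge0$. For any $L\ge\max\{H,H',J\}$ and all sufficiently large $S$, Lemma 2 and (12) bound both risks from below by
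$$\tfrac14a^{H'-1-L}\ge\tfrac1{32}\,a^{-1-3/\beta-4J}\,\kappa_-^T\,\epsilon.$$
The prefactor depends only on $c$, $\lambda$ and $W$.

The model with $q\equiv3/4$ is fixed by both distillation operators. By Lemma 5, every model in the first $T$ rounds lies within $O(\sqrt\epsilon+\sqrt{m/S})$ of it in both norms, with a constant independent of $L$ and $S$. Choosing first $L$ and then $S$ large makes all of their risks at most $\delta$.

(ii) If $\kappa_->1$, then $v>0$. We can therefore fix $H=H(c,\lambda,W)\ge0$ so that (10) holds for every $T$. Take $L=\lceil H+2J+\log_a(8/\delta)\rceil$, so that $\epsilon\le\delta$ by Lemma 2. Let $T$ be the least integer with $H'\ge L$. Then $T\le C\ln(2/\delta)$ and $V_{H'}=\mathcal X$. Taking $S$ large in (12) completes the proof. ∎

*Proof of Theorem 3(ii).* Use two rails with
$$\beta=1/(4\Lambda),\qquad J=\lceil8\Lambda\rceil,\qquad r=500\Lambda(c+7).$$
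Then $e^{2\beta J}\le e^{4+1/18}<58$, so (2) holds. Also $2v-3/\beta\ge\frac32\Lambda-6\ge1$.

For $c\ge3$ we have $a\le c^{3/2}$, $2J\le49\lambda c$ and $r\le5000\lambda c^2\le c^{11\lambda}$. Hence $\omega^2=r^6a^{2J}\le c^{100\lambda c}\le W$.

Fix $H$ with $e^{\beta(J-H)}\le1/32$, and use the same initial model as above. We show by induction on $t$ that $f^{(t,1)}$ has confidence $1/4$ on $V_{H+t-1}$, outside a set of mass $o(1)$ as $S\to\infty$. This is clear for $t=1$.

Assume it for $t$, and reset the confidence to $1/4$ on the exceptional set. Apply (11) to the modified model for one round, and then apply Lemma 5. Outside sets of mass $o(1)$, the actual model $f^{(t,2)}$ misclassifies $V_{H+t}$, and $h^{(t)}$ misclassifies $V_{H+t-2J}$. Rounding returns the client's misclassified inputs to confidence $1/4$, except for at most $m$ inputs of total mass at most $m/S$. This completes the induction.

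Thus (12) holds with $H'=H+T-2J$, which corresponds to growth by $a\ge c$ per round. Rounding at most doubles $|q-3/4|$ at each input, so the comparison with the constant model also remains valid. Both conclusions now follow by choosing $L$, $T$ and $S$ as in the proof of Theorem 2. ∎

*Proof of Corollary 1.* We have $2\lambda(c-1)=4c(c-1)/(c+1)\ge4(c-2)$. If $c\ge c_0+2$, then $c^{2\lambda(c-1)}>c_0^{4c_0}=W$, so $\kappa_+<1$.

If $3\le c\le c_0-15$, then $c_0\ge18$ and
$$8(c+7)(c+1+\ln W)\le40c_0^2\ln c_0\le c_0^4.$$
Since $1\le\lambda\le2$, the denominator of $\kappa_-$ is at most $c_0^{4c+58}<c_0^{4c_0}=W$. Hence $\kappa_->1$. ∎
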